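\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{A Single Reduction for the NP-Hardness of\\ Multi-Agent Path Planning with Crash Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okumura and Tixeuil showed that planning paths for agents that may crash is NP-hard, under synchronous or sequential execution and with anonymous or named failure detectors.
Their proof starts on directed graphs and then adds a different one-way gadget for each execution model.
We give one undirected construction that serves all four models, for any fixed bound $f\ge 15$ on the number of crashes.
We also give a short proof of their companion result that verification is co-NP-complete, with $f$ in the input.
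Membership in co-NP assumes that switching rules do not loop; without this assumption, we show that verification is PSPACE-hard.
\end{abstract}

\section{Introduction}
A robot that breaks down in a shared workspace becomes an obstacle, and the other robots may notice it only when they come close.
\citet{ot} modeled this situation as \emph{multi-agent path planning with crash faults (MAPPCF)}.
Their main results are that planning is NP-hard and that verifying plans is co-NP-complete, in each of four models (their Theorems~5 and~6).

Their NP-hardness proof, the only one we know, uses three constructions: a reduction on directed graphs, a \emph{diode} gadget for sequential execution, and another diode for synchronous execution.
The passage to undirected graphs is the delicate step, because a diode closes only in executions where one of its helper agents crashes.
Otherwise, agents may explore, walk back, or signal through their positions, and transferring the directed argument means accounting for all such behavior.

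We avoid this step by \emph{encoding each truth value in a first move}.
Two agents are placed behind the same two exits.
Nobody else can safely step on an exit before they do, so their first move is made without any information.
A crash then makes that move permanent, and what the agents would have done afterwards is irrelevant.

The paper makes two contributions.

\paragraph{We prove NP-hardness with one construction.}
The same undirected instance works in all four models.
A satisfying assignment gives plans in which every agent moves at most twice, and the converse follows from one short lemma.
The reduction works for each fixed crash bound $f\ge15$.
This implies the original theorem, in which $f$ is part of the input.

\paragraph{We simplify the proof for verification.}
In our reduction only one agent moves, so there are no collisions or deadlocks to analyze.
Here $f$ is part of the input.
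For membership in co-NP, we state a convention that the original argument leaves implicit: an agent never returns to a path it has left.
The convention cannot be dropped unless $\text{co-NP}=\text{PSPACE}$.

\medskip
Section~\ref{sec:def} recalls the problem, Section~\ref{sec:prelim} proves the lemma, and Section~\ref{sec:complexity} gives the reduction.
Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work and open questions.
The proofs about verification are in the Appendix.

\section{Problem Definition}
\label{sec:def}
We use the model of \citet{ot}.

\paragraph{Instance}
The input consists of an undirected graph, agents $1,\dots,n$, a crash bound $f$, pairwise distinct starts $s_i$, and pairwise distinct goals $g_i$.

\paragraph{Crash and Failure Detector}
A \emph{crashed} agent occupies its vertex forever.
The other agents are \emph{correct}.
For each adjacent vertex, an agent's failure detector reports whether that vertex is vacant, holds a correct agent, or holds a crashed agent.
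A \emph{named} detector (NFD) also identifies the crashed agent, while an \emph{anonymous} one (AFD) does not.

\paragraph{Plan}
A plan for agent $i$ has finitely many paths, which may repeat vertices, and a set of \emph{transition rules}.
Execution begins on the \emph{primary} path, at $s_i$.
The \emph{state} of the agent is its current path together with its index on that path.
Depending on the state and the detector output, a rule may switch the agent to the beginning of a path that starts at its current vertex.
At the end of a path, the agent stays where it is until a rule applies.

\paragraph{Execution Models}
When a correct agent acts, it applies its rules and then advances one position along its path.
In the \emph{synchronous} model (SYN), all correct agents act in every step.
A \emph{collision} occurs if two agents share a vertex or swap vertices.
In the \emph{sequential} model (SEQ), each step activates one agent, which advances only if no other agent holds its next vertex.
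The activations follow an unknown \emph{schedule} that lists each agent infinitely often.
In both models, crashes occur before or between steps.
A \emph{model} is a choice of SYN or SEQ together with a choice of AFD or NFD.

\paragraph{Solution}
A set of plans is a \emph{solution} if, in every execution with at most $f$ crashes, there is no collision and every agent that never crashes ends up at its goal.
MAPPCF asks whether a solution exists.

\paragraph{Remarks}
A plan is \emph{loop-free} if no sequence of its transition rules leads from a path back to the same path.
Only membership in co-NP will need this property.
Our two theorems rely on one outside fact: 3-SAT, with three distinct variables in each clause, is NP-complete \citep{gj}.

\section{Preliminary Analysis}
\label{sec:prelim}
Let $u$ and $v$ be two vertices on which no agent starts.
Two agents are \emph{twins on $\{u,v\}$} if neither starts at its goal and the start of each has exactly the neighbors $u$ and $v$.
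As long as two more crashes are possible, the first move of the twins cannot depend on what happens elsewhere.

\begin{lemma}
\label{lem:twins}
Consider an instance with $f\ge2$ and with twins on $\{u,v\}$.
Fix a solution in any model and, in SEQ, fix a schedule.
There are a step $t$, a twin $a$, and a vertex $w\in\{u,v\}$ with the following property.
Whenever at most $f-2$ agents crash before step $t$, and neither twin is among them, $u$ and $v$ remain vacant before step $t$ and $a$ enters $w$ at step $t$.
\end{lemma}

\begin{proof}
Consider the first step of an execution in which some agent enters $\{u,v\}$.
Assume that both twins are then correct and that at most $f-2$ agents have crashed.
We claim that only twins enter in this step.
Suppose that another agent enters, say at $u$.
Crash it there, crash the first agent to occupy $v$ (if any) upon its arrival, and crash nobody else.
At most one twin ever leaves its start.
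Thus a correct twin misses its goal after at most $f$ crashes, a contradiction.

In the crash-free execution the twins must move, so there is a first step $t$ at which $\{u,v\}$ is entered.
By the claim, some twin $a$ then enters some $w\in\{u,v\}$.
Now take any execution as in the statement.
While $u$ and $v$ are vacant, the twins observe exactly what they observe in the crash-free execution, so they act in the same way.
Hence a first entry before step $t$ cannot be made by a twin, and by the claim it cannot be made by anyone else.
Both vertices therefore stay vacant until step $t$, when $a$ enters $w$.
\end{proof}

\section{Computational Complexity}
\label{sec:complexity}
We treat planning first and verification second.

\begin{theorem}
\label{thm:main}
MAPPCF is NP-hard in each of the four models, even when $f$ is any fixed integer at least $15$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3-SAT formula, and let $\varphi'$ be a copy of it on fresh variables.
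Expand $\varphi\lor\varphi'$ into the formula $\psi$ that has a clause $C\lor C'$ for every clause $C$ of $\varphi$ and every clause $C'$ of $\varphi'$.
Each clause of $\psi$ has six distinct variables.
If $\varphi$ is unsatisfiable, so is $\psi$.
If $\varphi$ is satisfiable, then satisfying both copies makes at least \emph{two} literals true in every clause of $\psi$.

\medskip\noindent
\emph{A. The instance:}
Create a vertex for each literal of each variable of $\psi$.
Add the following agents, each with its own new start and goal (Figure~\ref{fig}).
\begin{itemize}
\item Each variable $x$ has two \emph{twins}.
Their starts and goals are joined to $x$ and $\lnot x$.
\item Each clause $K$ has $f-7$ \emph{guards}.
The start of a guard is joined to its goal.
These starts are the \emph{gates} of $K$.
\item Each clause $K$ has one \emph{clause agent}.
Its start and goal are joined to the gates and the six literals of $K$.
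For observation, its start is also joined to the goals of the twins of the six variables of $K$.
\end{itemize}
The construction takes polynomial time.

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\small,
 st/.style={circle,draw,minimum size=5mm,inner sep=0pt},
 gl/.style={rectangle,draw,minimum size=4.5mm,inner sep=0pt},
 lit/.style={circle,fill,minimum size=2mm,inner sep=0pt}]
\node[st] (sa) at (0,1.4) {$a$};
\node[st] (sb) at (1.4,1.4) {$b$};
\node[gl] (ga) at (0,-1.4) {$a$};
\node[gl] (gb) at (1.4,-1.4) {$b$};
\node[lit,label=left:{$\lnot x$}] (nx) at (0,0) {};
\node[lit,label=left:{$x$}] (x) at (1.4,0) {};
\foreach \p in {sa,sb,ga,gb} {\draw (nx)--(\p)--(x);}
\node[st] (s) at (4.4,-1.4) {$K$};
\node[gl] (g) at (4.4,1.4) {$K$};
\foreach \j in {1,...,5} {\node[lit] (l\j) at (2.4+0.45*\j,0) {};}
\node[st] (p) at (5.6,0) {};
\node[gl] (pg) at (6.35,0) {};
\node at (6.95,0) {$\cdots$};
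\node[st] (q) at (8,0) {};
\node[gl] (qg) at (8.75,0) {};
\node at (8.3,0.6) {guards};
\draw (p)--(pg) (q)--(qg);
\foreach \r in {x,l1,l2,l3,l4,l5,p,q} {\draw (s)--(\r)--(g);}
\draw[dotted,thick] (s)--(gb);
\draw[dotted,thick] (s) to[bend left=25] (ga);
\end{tikzpicture}
\caption{The twins $a,b$ of a variable $x$, and a clause $K$ that contains the literal $x$.
Circles are starts, squares are goals, and black dots are literals.
Dotted lines are the edges added for observation.}
\label{fig}
\end{figure}

\medskip\noindent
\emph{B. A satisfying assignment gives a solution:}
Fix an assignment with at least two true literals in each clause of $\psi$.
Agent $i$ \emph{passes through} $v$ by following the path $(s_i,v,g_i)$.
At their starts, the agents have the following options, with ties broken in a fixed order.
\begin{itemize}
\item A guard moves directly to its goal.
\item A twin passes through the false literal of its variable if it is vacant.
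If that literal holds a crashed agent, the twin passes through the true literal if it is vacant.
\item A clause agent passes through a vacant gate.
If all its gates hold crashed guards, we call it \emph{stranded}.
It then passes through a vacant literal of its clause, provided that a twin of that variable is at its goal.
\end{itemize}
A goal is visited only by its owner, and a gate only by its guard and its clause agent.
So AFD suffices to test these conditions, and an agent that leaves its start is never blocked.
At most one agent is ever stranded, because $2(f-7)>f$.

Number the guards first, the twins next, and the clause agents last.
We claim that \emph{if every correct agent is at its start or goal, then the first correct agent $i$ not at its goal has an option.}
This is clear for a guard.
If $i$ is not a guard, then every occupied gate or literal holds a crashed agent.
Suppose that $i$ has no option.

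If $i$ is a twin, both of its literals are occupied, necessarily by the other twin and the stranded agent.
But neither twin has reached its goal, so the stranded agent could not have entered.

If $i$ is a clause agent, it is the stranded one, so only twins have visited literals.
Let $\ell$ be a literal of its clause.
Either neither twin of its variable is at its goal, in which case both have crashed, or $\ell$ holds a crashed twin.
In the latter case, if $\ell$ is true, the other twin crashed earlier on the false literal.
Thus each of the six literals accounts for a crash, and each true one for a second crash.
With the guards, this makes at least $(f-7)+6+2>f$ crashes.
The claim follows.

In SEQ, each agent waits at its start until it is activated while having an option.
Every agent moves at most twice, so eventually there are no more moves or crashes.
All correct agents are then at starts or goals, and by the claim they are all at goals.

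In SYN, agent $i$ waits until step $2i$ and then takes an option.
By induction on $i$, the claim provides one if $i$ is correct, and $i$ arrives or crashes by step $2i+1$.
Agents move one at a time onto vacant vertices, so they never collide.

\medskip\noindent
\emph{C. A solution gives a satisfying assignment:}
Fix a solution in any model and, in SEQ, fix a schedule.
For each variable $x$, Lemma~\ref{lem:twins} gives a step $t_x$, a twin $a_x$, and a literal $w_x\in\{x,\lnot x\}$.
Take the assignment that makes every $w_x$ false.

Suppose that it falsifies a clause $K$, so that every literal of $K$ is some $w_x$.
Crash the guards of $K$ before the first step.
For each of the six variables $x$ of $K$, crash $a_x$ right after step $t_x$.
At most $(f-7)+5=f-2$ agents crash before step $t_x$, and none is a twin of $x$.
By the lemma, $a_x$ is the first agent to occupy $w_x$, and it crashes there.
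Every neighbor of the goal of the clause agent of $K$ is therefore held forever by its first occupant, a guard or a twin.
This clause agent is correct but never arrives, although only $f-1$ agents crash.
The contradiction shows that $\psi$, and hence $\varphi$, is satisfiable.
\end{proof}

Part~B builds loop-free plans and Part~C handles arbitrary plans, so the theorem holds whether or not loops are allowed.
It extends to digraphs by replacing each edge with two opposite arcs.

\begin{theorem}
\label{thm:verify}
In each of the four models, with $f$ part of the input, deciding whether given loop-free plans form a solution is co-NP-complete.
\end{theorem}

The proof is in Appendix~\ref{app:verify}.
Appendix~\ref{app:loops} explains why loops must be excluded.

\section{Related Work}
\label{sec:related}

\paragraph{Path Planning with Faults}
The closest work is that of \citet{ot}, to whom the NP-hardness and co-NP-completeness statements are due.
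We use none of their results, but we borrow several of their ideas.
These are agents for variables and clauses, edges that serve only for observation, and running sequential plans in SYN by taking turns.
Their verification proof also encodes an assignment by crashes and offers a shortcut to the goal when a clause is falsified.
We replace its clause agents and shared bottleneck by one agent that performs all the tests.
\citet{fkmo} study malfunctions that delay agents temporarily, with makespan as the objective.

\paragraph{Hardness through Directed Graphs}
\citet{nebel} proved that multi-agent pathfinding is NP-hard on digraphs.
For time-independent planning, \citet{otimapp} first treat digraphs and then use a one-way gadget to handle simple paths in undirected graphs.
The diodes follow the same pattern.
Lemma~\ref{lem:twins} is instead an indistinguishability argument of the kind common in distributed computing.

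\paragraph{Other Techniques}
Joining clauses to guarantee several true literals is a standard trick for the promise versions of SAT studied by \citet{agh}; their theorem is not needed here.
A jump in complexity from acyclic to looping plans is known in propositional planning \citep{lgm}.
The counters modulo three in Appendix~\ref{app:loops} come from \citet{nakamura} and \citet{nehaniv}.

\section{Conclusion and Discussion}
\label{sec:conclusion}
The NP-hardness of MAPPCF follows in all four models from one undirected construction, in which first moves alone determine a truth assignment.
The proof leaves two questions open.
\begin{itemize}
\item \textbf{Fewer crashes:}
We did not optimize the constant $15$.
The directed reduction of \citet{ot} needs only one crash, whereas Lemma~\ref{lem:twins} keeps two in reserve.
Undirected graphs with $f=1$ therefore need a different idea.
\item \textbf{Restricted graphs:}
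Our instances are not planar in general, and literal vertices have unbounded degree.
It would be useful to know whether twins also yield a reduction on grids.
\end{itemize}

\appendix
\section*{Appendix}

\section{Proof for Verification}
\label{app:verify}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Let $\varphi$ be a 3-SAT formula with $m$ clauses and $k$ variables.

\medskip\noindent
\emph{A. The instance and the plans:}
Set $f=k$.
For each of the $2k$ literals, create an agent that starts at its goal and never moves.
List $m+k$ tests in the following order:
\begin{itemize}
\item for each clause, ``the agent of one of its literals has crashed'';
\item for each variable $x$, ``the agent of $x$ or the agent of $\lnot x$ is correct.''
\end{itemize}
One further agent, the \emph{inspector}, has a primary path $(v_1,\dots,v_{m+k+1})$ of new vertices and a new goal $g$ outside that path.
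For $j\le m+k$, join $v_j$ to $g$ and to the vertices of the agents in test $j$.
If test $j$ fails when the inspector acts at $v_j$, it switches to $(v_j,g)$.
There are no other rules.
Only the inspector moves, and AFD suffices for the tests.
So, in every model, the plans fail exactly when some execution passes all the tests.

\medskip\noindent
\emph{B. The plans fail if and only if $\varphi$ is satisfiable:}
Given a satisfying assignment, crash the agents of the $k$ true literals at the outset.
Then all tests pass.
Conversely, suppose that all tests pass, and consider the literals whose agents have crashed by the time of test $m$.
Crashes are permanent, so this set meets every clause by the first $m$ tests, and contains no complementary pair by the remaining tests.
Making these literals true satisfies $\varphi$.

\medskip\noindent
\emph{C. Membership in co-NP:}
Whether the paths begin at the required vertices is checked directly.
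With loop-free plans, no agent returns to a state it has left.
An execution therefore has at most $L$ state changes, where $L$ is the total length of all paths.
Hence the plans fail exactly when some execution with at most $f$ crashes reaches either a collision, or a configuration that no step changes and in which a correct agent is away from its goal.
Steps that change no state can be deleted from this execution.
What remains has at most $L$ steps and $n$ crashes, and can be checked in polynomial time.
\end{proof}

\section{Plans with Loops}
\label{app:loops}
The membership argument of \citet{ot} also checks a failing execution in polynomial time.
Their definition does not mention loops, although the plans in their examples and those built by their algorithm are loop-free.
The next observation, which neither theorem uses, shows that such a convention is needed unless $\text{co-NP}=\text{PSPACE}$.

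\begin{observation}
If plans may loop, verification is PSPACE-hard in each of the four models, even for $f=1$.
\end{observation}

\begin{proof}
Deciding whether a given deterministic linear bounded automaton accepts a given word is PSPACE-complete \citep{gj}.
Let $q_i^t\in Q$ describe tape cell $i$ at time $t$: its symbol, and the control state if the head is there.
Then $q_i^{t+1}$ is determined by the values of cell $i$ and its neighboring cells at time $t$.

Give cell $i$ an agent that stays in a private clique on $(Q\times Q\times\mathbb Z_3)\cup\{g_i\}$.
Join consecutive cliques completely, so that each agent sees where its neighbors are.
Agent $i$ starts at $(q_i^0,q_i^0,0)$, and after $t\ge1$ updates it will be at $(q_i^t,q_i^{t-1},t\bmod 3)$.
At $(q,q',c)$ it acts as follows.
\begin{itemize}
\item If $q$ contains an accepting state, or a neighbor is crashed or at its goal, the agent moves to $g_i$ and stays there.
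\item Otherwise, it waits if some neighbor has counter $c-1$, and performs an update if none does.
For the update, it reads the first entry of a neighbor with counter $c$, and the second entry of a neighbor with counter $c+1$.
\end{itemize}
With one path for each ordered pair of vertices in a clique, these plans have polynomial size.
They cause no collisions.

Until some agent crashes or reaches its goal, the update counts of neighbors differ by at most one.
So the values read are the right ones, and an agent with the fewest updates never has to wait.
Once some agent crashes or reaches its goal, every correct agent eventually reaches its goal, by induction along the tape.
Thus all executions with a crash succeed, and a crash-free execution succeeds exactly when the automaton accepts.
\end{proof}

\end{document}
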